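# Private Fast Rates by Transferring from Coarser Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private learning with a non-negative smooth loss, where the learner competes with norm-bounded linear predictors in arbitrary dimension. Without privacy, the excess risk improves from $\mathcal O(1/\sqrt m)$ to $\mathcal O(1/m)$ as the best risk in the class, $R^\star$, goes to zero. With privacy, the best known dimension-free bounds contain a term $(m\varepsilon)^{-2/3}$, however small $R^\star$ is. We determine the minimax rate for every $R^\star$, up to logarithmic factors, and attain it in polynomial time for convex losses. When $R^\star=0$ the rate is $\tilde{\mathcal O}(1/(m\varepsilon))$. Our predictor is non-linear, and this is necessary: a private learner that outputs a linear predictor suffers $\Omega((m\varepsilon)^{-2/3})$ even on noise-free linear data. The same construction closes the gap left by Arora et al. (2022) in the dependence on the norm of the best predictor.

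## 1 Introduction

Learning with a non-negative smooth loss is faster on easy problems. If the best linear predictor in the unit ball has risk $R^\star$, then $m$ examples suffice for an excess risk of $\tilde{\mathcal O}(\sqrt{R^\star/m}+1/m)$, in any dimension (Srebro et al., 2010). This *optimistic rate* covers least squares, logistic regression and the squared hinge loss. Often, however, the training set holds personal data, and the learner must also be $(\varepsilon,\delta)$-differentially private (Dwork et al., 2006).

We ask whether the optimistic rate survives this requirement without a price in the dimension. The best dimension-free result known to us is due to Arora et al. (2022), whose excess risk is $\tilde{\mathcal O}(1/\sqrt m+(m\varepsilon)^{-2/3})$. Its privacy term does not decrease with $R^\star$. Private bounds that do decrease with $R^\star$ grow polynomially with the dimension (Wang et al., 2022; Asi et al., 2023). To our knowledge, the question was open even for noise-free least squares with $\varepsilon=1$.

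The obstacle is that fast rates come from gradients that are small *on average*, while privacy noise is calibrated to the *largest* gradient. Clipping reduces the noise, but it also hides the rare examples with large loss, which may carry most of the risk.

We overcome this with an idea from hypothesis transfer learning. Kuzborskij and Orabona (2014) study predictors made of a fixed *source hypothesis* and a small correction. They observe that the loss of the source on each example bounds the loss of every corrected hypothesis on that example. By smoothness, each example then has its own Lipschitz constant, and they use these constants to bound a Rademacher complexity. We use them to bound the sensitivity of a private algorithm. The learner builds its own sources, by writing the predictor as a sum of corrections of decreasing size.

**Our contributions.** Let $N=m\varepsilon$. We prove that, up to logarithmic factors, the dimension-free minimax excess risk for convex smooth losses is
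$$\Psi(R^\star)=\sqrt{\frac{R^\star}{m}}+\frac1N+\min\left\{\sqrt{\frac{R^\star}{N}},\ \frac1{N^{2/3}}\right\}.\tag{1}$$
The upper bound is attained in polynomial time and without knowledge of $R^\star$. If running time is ignored, the rate $\tilde{\mathcal O}(\sqrt{R^\star/N}+1/N)$ also holds under pure privacy, for non-convex losses, and over the $\ell_1$ ball. We then show that linear outputs cannot beat $N^{-2/3}$, even when $R^\star=0$. Finally, we show that for linear outputs the quadratic dependence on the norm in the bounds of Arora et al. (2022) is optimal.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 describes the algorithms. We state and discuss the results in Section 5, prove them in Section 6, and close in Section 7.

## 2 Related Work

Private convex optimization has a worst-case cost of order $\sqrt d/N$ (Bassily et al., 2014). Jain and Thakurta (2014) and Song et al. (2021) showed that the dimension can be avoided for linear predictors with Lipschitz losses, if the norm of the output is unrestricted. Arora et al. (2022), the work closest to ours, treated non-negative smooth losses by output perturbation and by random projection. Their guarantees depend on a bound on the loss of the zero predictor, and their algorithms return linear predictors.

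Several works consider privacy on easy problems. Asi et al. (2022) showed that interpolation alone does not improve the worst-case rates of private convex optimization, and obtained faster rates under growth conditions. Small-loss bounds are known for finitely many experts (Asi et al., 2023; Li and Ye, 2026). For classification with a margin, random projections give dimension-free fast rates (Nguyen et al., 2020). There the margin singles out one scale of accuracy, whereas a smooth loss is sensitive to errors at all scales.

We borrow several tools. Approximating a linear predictor by a random average is Maurey's method (Pisier, 1981). Drawing a small random class before seeing the data is the probabilistic representation of Beimel et al. (2013). Gaillard and Gerchinovitz (2015) ran gradient methods simultaneously on all levels of a chain for online regression, and Błasiok et al. (2019) used chaining for private query release. Our handling of clipped predictions is a scalar variant of the constraint reduction of Cutkosky and Orabona (2018). The lower bound for linear outputs uses fingerprinting (Bun et al., 2014; Dwork et al., 2015) and the extra coordinates of Freund and Schapire (1999). Separations between proper and improper private learning go back to Beimel et al. (2014), for point functions under pure privacy.

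What we add is a truncation of the examples that depends on the level of the chain. Its bias is a small *fraction* of the risk, so it vanishes on easy problems.

## 3 Definitions

Bold letters denote vectors, $\|\cdot\|$ is the Euclidean norm, and $[t]_\gamma=\max\{-\gamma,\min\{t,\gamma\}\}$. Positive universal constants are denoted by $c$ and $C$.

The training set $S=\{(\mathbf x_i,y_i)\}_{i=1}^m$ is drawn i.i.d. from a distribution $\mathcal D$ over $\mathcal X\times\mathcal Y$. Unless stated otherwise, $\mathcal X$ is the unit ball of $\mathbb R^d$. We identify $\mathbf w$ with the function $\langle\mathbf w,\cdot\rangle$ and write
$$R(h)=\mathbb E_{\mathcal D}\,\ell(h(\mathbf x),y),\qquad \hat R_S(h)=\frac1m\sum_{i=1}^m\ell(h(\mathbf x_i),y_i),\qquad R^\star=\min_{\|\mathbf w\|\le1}R(\mathbf w).$$
In the *$\ell_1$ setting*, $\mathcal X=[-1,1]^d$ and the minimum is over $\|\mathbf w\|_1\le1$.

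**Normalized smooth loss.** A loss $\ell:\mathbb R\times\mathcal Y\to\mathbb R_+$ is *normalized* if, for every $y$, its derivative $\ell'(\cdot,y)$ is $1$-Lipschitz and $\ell(0,y)\le1$.

An $H$-smooth loss with $\ell(0,y)\le HB^2$ and comparators of norm $B$ reduces to this case through $\ell(Bt,y)/(HB^2)$. Smoothness gives $0\le\ell(t-\ell'(t,y),y)\le\ell(t,y)-\ell'(t,y)^2/2$. Therefore
$$\ell'(t,y)^2\le2\ell(t,y)\qquad\text{and}\qquad\left|\sqrt{\ell(t,y)}-\sqrt{\ell(s,y)}\right|\le|t-s|.\tag{2}$$
Our lower bounds use the square loss $(t-y)^2$ with $|y|\le1$, which is normalized after division by two.

**Differential privacy.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-*private* if $\mathbb P(\mathcal A(S)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(S')\in E)+\delta$ for all events $E$ and all $S,S'$ that differ in one example.

Throughout, $\varepsilon\le1$ and $N=m\varepsilon\ge3$. The notation $\tilde{\mathcal O}$ hides powers of $\ln m$, of $\ln(e/\delta)$ when $\delta>0$, and of $\ln(2d)$ in the $\ell_1$ setting only.

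The *sensitivity* of a statistic is its largest change, in Euclidean norm, when one example is replaced. We use the additivity of privacy parameters under adaptive composition, and two standard facts.

- *Exponential mechanism* (McSherry and Talwar, 2007). Let the scores $Q(u)$, for $u$ in a finite set $\mathcal U$, have sensitivity at most $\Delta$. Drawing $u$ with probability proportional to $e^{-\varepsilon Q(u)/(2\Delta)}$ is $(\varepsilon,0)$-private, and $\mathbb E\,Q(u)\le\min Q+2\Delta\ln|\mathcal U|/\varepsilon$.
- *Gaussian composition* (Bun and Steinke, 2016). Release adaptively chosen statistics of sensitivities $\Delta_t$ with noise $\mathcal N(\mathbf 0,s_t^2\mathbf I)$, and let $\rho=\sum_t\Delta_t^2/(2s_t^2)$. The result is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-private.

Finally, with independent uniform signs $\sigma_i$, the worst-case Rademacher complexity is
$$\mathfrak R_m(\mathcal F)=\sup_{\mathbf x_1,\dots,\mathbf x_m}\mathbb E\sup_{h\in\mathcal F}\Big|\frac1m\sum_{i=1}^m\sigma_ih(\mathbf x_i)\Big|.$$

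## 4 Transferring from Coarser Hypotheses

Suppose that a source hypothesis predicts $s$ on some example, and that we may correct it by at most $\gamma$. By (2), every correction has loss at most $\tau=(\sqrt{\ell(s,y)}+\gamma)^2$. This is a point-wise bound of the kind used in Lemma 8 and Theorem 10 of Kuzborskij and Orabona (2014). Together with the matching lower bound, it separates the examples into two groups.

**Claim 1.** *Let $\ell$ be normalized, $\kappa>1$, and $|t-s|,|t'-s|\le\gamma$.*

1. *If $\sqrt{\ell(s,y)}\le\kappa\gamma$, then $|\ell(t,y)-\ell(s,y)|\le3\kappa\gamma^2$.*
2. *Otherwise, $\ell(t',y)\le e^{4/(\kappa-1)}\ell(t,y)$.*

**Proof.** In the first case, (2) bounds the difference by $\gamma(2\kappa\gamma+\gamma)$. In the second, both $\sqrt{\ell(t,y)}$ and $\sqrt{\ell(t',y)}$ lie within $(1\pm1/\kappa)\sqrt{\ell(s,y)}$. The ratio of the losses is thus at most $(1+2/(\kappa-1))^2$. ∎

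Examples in the first group have sensitivity *quadratic* in $\gamma$. Examples in the second group can be ignored, because all corrections have nearly the same loss on them in relative terms. A linear predictor can be described to accuracy $\gamma$ with about $1/\gamma^2$ bits. The product of sensitivity and description length is therefore the same at every scale.

To build the scales, set
$$J=\lceil\log_2m\rceil,\qquad a=\sqrt{4\pi\ln m},\qquad\gamma_j=a2^{-j/2},$$
and note that $\sum_{i\ge j}\gamma_i\le4\gamma_j$. Draw $\boldsymbol\omega_1,\dots,\boldsymbol\omega_{2^J}\sim\mathcal N(\mathbf 0,\mathbf I_d)$, independently of each other and of the data. Define the features
$$\varphi_l(\mathbf x)=\left[\sqrt{\pi/2}\,\langle\boldsymbol\omega_l,\mathbf x\rangle\right]_a,\qquad\mathbf z_j(\mathbf x)=2^{-j}\big(\varphi_1(\mathbf x),\dots,\varphi_{2^j}(\mathbf x)\big),$$
so that $\|\mathbf z_j(\mathbf x)\|\le\gamma_j$. A *chain* of depth $I\le J$ is a hypothesis
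$$h(\mathbf x)=\sum_{j=0}^I\big[\langle\mathbf v_j,\mathbf z_j(\mathbf x)\rangle\big]_{\gamma_j},\qquad\mathbf v_j\in[-1,1]^{2^j}.\tag{3}$$

Let $\mathcal U_j$ be the set of level-$j$ terms of (3) with $\mathbf v_j\in\{\pm1\}^{2^j}$. In the $\ell_1$ setting, let instead $\mathcal U_j$ consist of the functions $[2^{-j}\sum_{l\le2^j}\langle\mathbf b_l,\mathbf x\rangle]_{\gamma_j}$ with $\mathbf b_l\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$. In both settings,
$$\gamma_j^2\ln|\mathcal U_j|=\tilde{\mathcal O}(1).\tag{4}$$
All our predictions lie in $[-4a,4a]$. On this interval $\ell\le M:=25a^2$ and $|\ell'|\le5a$.

The first algorithm applies Claim 1 directly.

**Chained Selection.** Given a tolerance $\theta\in(0,1/2]$ and a budget $\varepsilon'$, let $\kappa=1+4(J+1)/\theta$ and $h_0^{\rm src}=0$. For $j=0,\dots,J$:

1. Keep the examples in $K_j=\{i:\sqrt{\ell(h_j^{\rm src}(\mathbf x_i),y_i)}\le4\kappa\gamma_j\}$.
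2. Score each $u\in\mathcal U_j$ by its best completion,
$$Q_j(u)=\min_{h\in h_j^{\rm src}+u+\mathcal U_{j+1}+\dots+\mathcal U_J}\ \frac1m\sum_{i\in K_j}\Big(\ell(h(\mathbf x_i),y_i)-\ell(h_j^{\rm src}(\mathbf x_i),y_i)\Big).$$
3. Draw $u_j$ by the exponential mechanism with sensitivity $96\kappa\gamma_j^2/m$ and budget $\varepsilon'/(J+1)$. Set $h_{j+1}^{\rm src}=h_j^{\rm src}+u_j$.

Return $h_{J+1}^{\rm src}$.

This takes exponential time. For convex losses we can train all levels at once, each treating the sum of the others as its source. Instead of discarding an example, each level clips its derivative at a threshold of its own.

**Chained Gradient Descent.** Given a depth $I\le J$ and thresholds $G_0,\dots,G_I$, let $T=m^2$, $\zeta=8(J+2)\sqrt{\ln(e/\delta)}$, and
$$s_j=\frac{\zeta G_j\gamma_j}{\varepsilon},\qquad b_j=\sqrt{G_j^2\gamma_j^2+2^js_j^2},\qquad\eta_j=\frac{2^{j/2}}{mb_j}.$$
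Start from $\mathbf v_j^1=\mathbf 0$. In round $t=1,\dots,T$, let $h_t$ be the chain with weights $\mathbf v_j^t$. For all $i$ and all $j\le I$, compute
$$g_i=\ell'(h_t(\mathbf x_i),y_i),\qquad p_{ij}=\langle\mathbf v_j^t,\mathbf z_j(\mathbf x_i)\rangle,\qquad c_{ij}=[g_i]_{G_j}\,\mathbb 1\big\{g_i(p_{ij}-[p_{ij}]_{\gamma_j})\ge0\big\}.$$
With fresh noise $\boldsymbol\nu_j\sim\mathcal N(\mathbf 0,s_j^2\mathbf I)$ and the projection $\Pi$ onto the cube, update
$$\mathbf v_j^{t+1}=\Pi\Big(\mathbf v_j^t-\eta_j\Big(\frac1m\sum_{i=1}^mc_{ij}\mathbf z_j(\mathbf x_i)+\boldsymbol\nu_j\Big)\Big).$$
Return $\bar h=\frac1T\sum_th_t$.

## 5 Main Results

We state two upper bounds and then two lower bounds. The parameters of the learners are given in Section 5.3. Neither learner needs to know $R^\star$, and expectations are over the training set and the learner's randomness.

The first bound gives the rate (1) efficiently.

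**Theorem 2.** *Let $\ell$ be normalized and convex, and let $\delta\in(0,1)$. There is an $(\varepsilon,\delta)$-private learner, running in time polynomial in $m$ and $d$, whose output satisfies, for every $\mathcal D$,*
$$\mathbb E\,R(\hat h)-R^\star\le\tilde{\mathcal O}\big(\Psi(R^\star)\big)\le\tilde{\mathcal O}\left(\sqrt{\frac{R^\star}{m\varepsilon}}+\frac1{m\varepsilon}\right).$$

The second trades efficiency for generality.

**Theorem 3.** *Let $\ell$ be normalized and possibly non-convex. In both the Euclidean and the $\ell_1$ setting, there is an $(\varepsilon,0)$-private learner whose output satisfies, for every $\mathcal D$,*
$$\mathbb E\,R(\hat h)-R^\star\le\tilde{\mathcal O}\left(\sqrt{\frac{R^\star}{m\varepsilon}}+\frac1{m\varepsilon}\right).$$

Next, no term of (1) can be improved.

**Theorem 4.** *Consider the square loss with $|y|\le1$. Let $d\ge4m$, $\delta\le\varepsilon$ and $r\in[0,1]$. For every $(\varepsilon,\delta)$-private learner, with arbitrary outputs, there is a distribution with $R^\star\le r$ and $\mathbb E\,R(\hat h)-R^\star\ge c\,\Psi(r)$.*

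The only non-linearity in (3) is clipping. The last theorem shows that some non-linearity is needed.

**Theorem 5.** *Consider the square loss and let $N\ge C$. Let an $(\varepsilon,\delta)$-private learner output a linear predictor $\hat{\mathbf w}\in\mathbb R^d$, of any norm.*

*(a) If $d\ge2m^3$ and $\delta\le m^{-3}$, there is a distribution with $|y|\le1$ and $R^\star=0$ on which*
$$\mathbb E\,R(\hat{\mathbf w})\ge cN^{-2/3}.$$

*(b) If $d\ge C$, $\delta\le1/m$ and $Y\in(0,1]$, there is a distribution with $|y|\le Y$, whose risk over $\mathbb R^d$ has a minimizer in the unit ball, on which*
$$\mathbb E\,R(\hat{\mathbf w})-R^\star\ge c\min\left\{Y^2,\ \frac{\sqrt d}N,\ \frac1{N^{2/3}}\right\}.$$

### 5.1 Implications

The rate (1) has three regimes, according to how well the class fits the data.

***A poor fit.*** For $R^\star\ge N^{-1/3}$ the rate is $\sqrt{R^\star/m}+N^{-2/3}$. The privacy term is that of Arora et al. (2022). Theorem 4 shows that it cannot be lowered anywhere in this range.

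***A good fit.*** For $1/N\le R^\star\le N^{-1/3}$ the rate is $\sqrt{R^\star/N}$. This is the non-private rate with $m\varepsilon$ examples in place of $m$.

***An almost exact fit.*** For $R^\star\le1/N$ the rate is $1/N$. On noise-free data, risk $\alpha$ is reached with $\tilde{\mathcal O}(1/(\alpha\varepsilon))$ examples. By Theorem 5(a), linear outputs need $\Omega(1/(\alpha^{3/2}\varepsilon))$ examples in high dimension.

For constant $\varepsilon$, all three regimes match the non-private optimistic rate up to logarithms.

***A public source.*** Suppose that a public hypothesis $h^{\rm src}$ has loss at most one on every example and risk $R^{\rm src}$. We may regard $(\mathbf x,y)$ as the label and use the loss $\ell(h^{\rm src}(\mathbf x)+t,y)$. Then $R^\star\le R^{\rm src}$, and the excess risk over the best linear correction of the source is $\tilde{\mathcal O}(\sqrt{R^{\rm src}/N}+1/N)$. A good source thus lowers the cost of privacy as well as the statistical cost.

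### 5.2 Comparison to Theories of Private Linear Prediction

Take the square loss, labels bounded by $Y$, and a risk minimizer of norm at most $B\ge Y$. For linear outputs, Arora et al. (2022, Table 1) bound the cost of privacy from above and from below by, respectively,
$$\min\left\{\frac{B^2\sqrt d}N,\ \frac{B^2}{N^{2/3}}\right\}\qquad\text{and}\qquad\min\left\{\frac{BY\sqrt d}N,\ \frac{B^{4/3}Y^{2/3}}{N^{2/3}}\right\}.$$
Both hold up to logarithms and are capped by the trivial bound $Y^2$. Apply Theorem 5(b) with label bound $Y/B$ and multiply the labels by $B$. This gives a lower bound equal to the first expression, with the same cap, and closes the gap.

Over the $\ell_1$ ball, the known rates for smooth convex losses are $\tilde{\mathcal O}(m^{-1/2}+N^{-2/3})$ for $\delta>0$ and $\tilde{\mathcal O}(N^{-1/2})$ for $\delta=0$ (Talwar et al., 2015; Asi et al., 2021). Those algorithms are efficient, proper, and not limited to linear prediction. Theorem 3 gives up these properties and reaches $\tilde{\mathcal O}(1/N)$ when the noise is low.

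### 5.3 Choosing the Parameters

The best tolerance depends on $R^\star$, so we try every $\theta$ in $\Theta=\{2^{-1},\dots,2^{-J-1}\}$.

- The learner of Theorem 2 runs Chained Gradient Descent with $I=J$ and $G_j=(J+1)\gamma_j/\theta$ for each $\theta\in\Theta$. It makes one more run with $I=\lceil\frac23\log_2N\rceil$ and $G_j=5a$.
- The learner of Theorem 3 runs Chained Selection with $\varepsilon'=\varepsilon/(2J+2)$ for each $\theta\in\Theta$.

All runs share the same features. Each learner then picks one of its candidates by the exponential mechanism, with score $\hat R_S$, sensitivity $M/m$ and budget $\varepsilon/2$. The first learner uses $\tilde{\mathcal O}(m^4+m^2d)$ arithmetic operations and evaluations of $\ell$ and $\ell'$.

## 6 Technical Results and Proofs

We first show that chains generalize at a fast rate and that they approximate linear predictors. We then bound the empirical risk of the two algorithms and construct the hard problem for linear outputs. The main results follow at the end of the section.

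### 6.1 Fast Rate Generalization of Chains

We use the following result, stated for smoothness one.

**Theorem 6 (Srebro et al., 2010, Theorem 1).** *Let $\ell$ be non-negative, $1$-smooth, and bounded by $M$ on the range of a class $\mathcal F$. Let $\Gamma=\mathfrak R_m(\mathcal F)^2\ln^3m+M\ln(1/\beta)/m$. With probability at least $1-\beta$, every $h\in\mathcal F$ satisfies*
$$R(h)\le\hat R_S(h)+C\Big(\sqrt{\Gamma\hat R_S(h)}+\Gamma\Big).$$

**Lemma 7.** *Let $\mathcal F$ be the convex hull of the chains (3), or the class $\mathcal U_0+\dots+\mathcal U_J$ in the $\ell_1$ setting. If a learner outputs $\hat h\in\mathcal F$ with $\mathbb E\,\hat R_S(\hat h)\le R^\star+\Delta$ for some $\Delta\ge0$, then*
$$\mathbb E\,R(\hat h)\le R^\star+2\Delta+\tilde{\mathcal O}\big(\sqrt{R^\star/m}+1/m\big).$$

**Proof.** Fix the features. In (3) we have $\|\mathbf v_j\|\,\|\mathbf z_j(\mathbf x)\|\le2^{j/2}\gamma_j=a$. By the contraction inequality, each level has Rademacher complexity at most $2a/\sqrt m$. In the $\ell_1$ setting, the finite class bound $\gamma_j\sqrt{2\ln(2|\mathcal U_j|)/m}$ and (4) give $\tilde{\mathcal O}(1/\sqrt m)$ per level.

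The complexity is subadditive and is unchanged by taking convex hulls. With $\beta=1/m$ we therefore get $\Gamma=\tilde{\mathcal O}(1/m)$, uniformly over the features. The failure event of Theorem 6 adds at most $M/m$ to the expected risk. By Jensen's inequality,
$$\mathbb E\,R(\hat h)\le R^\star+\Delta+\tilde{\mathcal O}\big(\sqrt{(R^\star+\Delta)/m}+1/m\big).$$
It remains to use $\tilde{\mathcal O}(\sqrt{\Delta/m})\le\Delta+\tilde{\mathcal O}(1/m)$. ∎

### 6.2 Approximation by Chains

An average of $2^I$ random terms telescopes into dyadic increments, and clipping rarely changes them.

**Lemma 8.** *Let $X_1,X_2,\dots$ be i.i.d. with $\mathbb E\cosh(\lambda X_1)\le e^{\pi\lambda^2/4}$ for all $\lambda$. Let $|t|\le1$ and $|\mathbb EX_1-t|\le1/m$. Put $D_0=X_1$ and $D_j=2^{-j}\sum_{l\le2^{j-1}}(X_{l+2^{j-1}}-X_l)$ for $j\ge1$. Then, for every $I\le J$, every normalized $\ell$ and every $y$,*
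$$\sum_{j\ge0}\sqrt{\mathbb E(|D_j|-\gamma_j)_+^2}\le\frac{13}m,\qquad\mathbb E\,\ell\Big(\sum_{j\le I}[D_j]_{\gamma_j},y\Big)\le\ell(t,y)+C2^{-I}.$$

**Proof.** By convexity, $\mathbb E\,e^{\lambda(X_2-X_1)}\le\mathbb E\cosh(2\lambda X_1)\le e^{\pi\lambda^2}$. Hence, with $V_j=\pi2^{-j}$, we have $\mathbb E\cosh(\lambda D_j)\le e^{\lambda^2V_j/2}$ for all $j\ge0$. It follows that $\mathbb P(|D_j|>u)\le2e^{-u^2/(2V_j)}$, and so
$$\mathbb E(|D_j|-\gamma_j)_+^2\le\int_0^\infty4u\,e^{-(\gamma_j^2+u^2)/(2V_j)}\,du=4V_je^{-a^2/(2\pi)}=\frac{4V_j}{m^2}.$$
Summing the square roots proves the first inequality.

The sum $\sum_{j\le I}D_j$ is the average of $X_1,\dots,X_{2^I}$. Its variance is at most $2^{-I}\pi/2$, since the hypothesis implies $\mathbb EX_1^2\le\pi/2$. Thus $Z=\sum_{j\le I}[D_j]_{\gamma_j}-t$ satisfies
$$|\mathbb EZ|\le14/m,\qquad\sqrt{\mathbb EZ^2}\le\sqrt{2^{-I}\pi/2}+14/m.$$
By smoothness, $\mathbb E\,\ell(t+Z,y)\le\ell(t,y)+\ell'(t,y)\,\mathbb EZ+\mathbb EZ^2/2$. The second inequality follows from $|\ell'(t,y)|\le3$ and $1/m\le2\cdot2^{-I}$. ∎

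**Lemma 9.** *There are random weights $\mathbf v_j^\star\in\{\pm1\}^{2^j}$ which, together with the features, are independent of $S$ and of the privacy noise, and which have the following property. For every $I\le J$ and every $\mathbf x$, the depth-$I$ chain $h_I^\star$ with these weights satisfies*
$$\mathbb E\,\hat R_S(h_I^\star)\le R^\star+C2^{-I},\qquad\sum_{j\le J}\mathbb E\big(|\langle\mathbf v_j^\star,\mathbf z_j(\mathbf x)\rangle|-\gamma_j\big)_+\le\frac{13}m.$$
*In the $\ell_1$ setting, the first inequality holds for some random $h_J^\star\in\mathcal U_0+\dots+\mathcal U_J$.*

**Proof.** Let $\mathbf w$ attain $R^\star$. With fresh standard normal variables $\omega_l'$, set
$$\sigma_l=\operatorname{sgn}\big(\langle\boldsymbol\omega_l,\mathbf w\rangle+\sqrt{1-\|\mathbf w\|^2}\,\omega_l'\big).$$
The argument of the sign is standard normal, and its covariance with $\langle\boldsymbol\omega_l,\mathbf x\rangle$ is $\langle\mathbf w,\mathbf x\rangle$. Therefore $Z_l=\sqrt{\pi/2}\,\langle\boldsymbol\omega_l,\mathbf x\rangle$ satisfies $\mathbb E[\sigma_lZ_l]=\langle\mathbf w,\mathbf x\rangle$.

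Apply Lemma 8 to $X_l=\sigma_l\varphi_l(\mathbf x)$ and $t=\langle\mathbf w,\mathbf x\rangle$. The moment condition holds because $|X_l|\le|Z_l|$. The bias is at most
$$\mathbb E(|Z_l|-a)_+\le\int_0^\infty2e^{-(a^2+u^2)/\pi}\,du=\pi m^{-4}\le1/m.$$
Moreover, $D_j=\langle\mathbf v_j^\star,\mathbf z_j(\mathbf x)\rangle$, where $\mathbf v_0^\star=\sigma_1$ and $\mathbf v_j^\star$ is $(\sigma_1,\dots,\sigma_{2^j})$ with its first half negated. These weights do not depend on $\mathbf x$, so we may average over $(\mathbf x,y)\sim\mathcal D$.

In the $\ell_1$ setting, $\mathbf w$ is the mean of a distribution on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$. Draw the $\mathbf b_l$ independently from it, and apply Lemma 8 to $X_l=\langle\mathbf b_l,\mathbf x\rangle\in[-1,1]$. ∎

### 6.3 Empirical Risk of the Two Algorithms

**Lemma 10.** *Chained Selection is $(\varepsilon',0)$-private. For every $S$ and every draw of the features, its output satisfies*
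$$\mathbb E\,\hat R_S(h_{J+1}^{\rm src})\le(1+2\theta)\min_{h\in\mathcal U_0+\dots+\mathcal U_J}\hat R_S(h)+\frac{C(J+1)^2}{\theta m\varepsilon'}\sum_{j=0}^J\gamma_j^2\ln|\mathcal U_j|.$$

**Proof.** Let $\mathcal H_j=h_j^{\rm src}+\mathcal U_j+\dots+\mathcal U_J$. Each of its elements is within $4\gamma_j$ of $h_j^{\rm src}$ at every point. Given $h_j^{\rm src}$, whether $i\in K_j$ depends on the $i$-th example alone. By the first part of Claim 1, each kept example contributes at most $48\kappa\gamma_j^2/m$ in absolute value to the objective defining $Q_j$. Taking a minimum does not increase sensitivity. So $Q_j$ has the sensitivity used by the algorithm, and privacy follows by composition.

Let $W_j=\min_{\mathcal H_j}\hat R_S$, so that $W_{J+1}$ is the empirical risk of the output. Let $\xi_j=Q_j(u_j)-\min Q_j$. Choose $h$ attaining $W_j$, and $h'\in\mathcal H_{j+1}$ attaining the minimum in $Q_j(u_j)$.

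The kept examples contribute at most $\xi_j$ more to $\hat R_S(h')$ than to $\hat R_S(h)$. On each discarded example, the second part of Claim 1 bounds the loss of $h'$ by $e^{\theta/(J+1)}$ times that of $h$. Since losses are non-negative,
$$W_{j+1}\le\hat R_S(h')\le e^{\theta/(J+1)}W_j+\xi_j.$$
Hence $W_{J+1}\le e^\theta(W_0+\sum_j\xi_j)$. The exponential mechanism gives
$$\mathbb E\,\xi_j\le\frac{192(J+1)\kappa\gamma_j^2\ln|\mathcal U_j|}{m\varepsilon'}.$$
We conclude with $e^\theta\le1+2\theta\le2$ and $\kappa\le5(J+1)/\theta$. ∎

The gradient method rests on a scalar inequality, which replaces the clipped predictions by linear ones.

**Lemma 11.** *Let $g,p,q\in\mathbb R$, $\gamma,G>0$ and $\tilde g=[g]_G\,\mathbb 1\{g(p-[p]_\gamma)\ge0\}$. Then*
$$g\,([p]_\gamma-[q]_\gamma)\le\tilde g\,(p-q)+2\gamma(|g|-G)_++|g|\,(|q|-\gamma)_+.$$

**Proof.** Replacing $g$ by $[g]_G$ on the left costs at most $2\gamma(|g|-G)_+$. We next show that
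$$[g]_G([p]_\gamma-[q]_\gamma)\le\tilde g\,(p-[q]_\gamma).$$
If the indicator equals one, the right side minus the left side is $[g]_G(p-[p]_\gamma)\ge0$. Otherwise $[p]_\gamma=-\gamma\operatorname{sgn}(g)$, so the left side is non-positive and the right side is zero. Finally, replacing $[q]_\gamma$ by $q$ on the right costs at most $|g|(|q|-\gamma)_+$. ∎

**Lemma 12.** *Let $\ell$ be normalized and convex, and let $\bar h$ be the output of Chained Gradient Descent.*

1. *If $I=J$ and $G_j=(J+1)\gamma_j/\theta$ with $\theta\le1/2$, then $\mathbb E\,\hat R_S(\bar h)\le(1+2\theta)R^\star+\tilde{\mathcal O}(1/(\theta N))$.*
2. *If $G_j=5a$ for all $j$, then $\mathbb E\,\hat R_S(\bar h)\le R^\star+\tilde{\mathcal O}(2^{-I}+2^{I/2}/N)$.*

**Proof.** Let $A=\frac1T\sum_t\mathbb E\,\hat R_S(h_t)$. By convexity, $\mathbb E\,\hat R_S(\bar h)\le A$.

Take $\mathbf v_j^\star$ from Lemma 9, and write $\mathbf g_j^t=\frac1m\sum_ic_{ij}\mathbf z_j(\mathbf x_i)$ in round $t$. The noise is fresh and centered, and $\mathbb E\|\mathbf g_j^t+\boldsymbol\nu_j\|^2\le b_j^2$. Telescoping the squared distances $\|\mathbf v_j^t-\mathbf v_j^\star\|^2$ gives the usual bound for projected gradient steps,
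$$\frac1T\sum_t\mathbb E\langle\mathbf g_j^t,\mathbf v_j^t-\mathbf v_j^\star\rangle\le\frac{2^j}{2\eta_jT}+\frac{\eta_jb_j^2}2=\frac{2^{j/2}b_j}m\le\frac{2\zeta\,2^jG_j\gamma_j}N.\tag{5}$$

Let $q_{ij}=\langle\mathbf v_j^\star,\mathbf z_j(\mathbf x_i)\rangle$. Convexity in the prediction gives, in every round,
$$\ell(h_t(\mathbf x_i),y_i)-\ell(h_I^\star(\mathbf x_i),y_i)\le\sum_{j\le I}g_i\big([p_{ij}]_{\gamma_j}-[q_{ij}]_{\gamma_j}\big).$$
Apply Lemma 11 to each term, average over $i$ and $t$, and take expectations. The first terms of that lemma add up to the left sides of (5). The third terms add up to at most $65a/m$, by Lemma 9 and $|g_i|\le5a$. Thus
$$A\le R^\star+C2^{-I}+\frac{65a}m+\frac{2\zeta}N\sum_{j\le I}2^jG_j\gamma_j+\frac1{mT}\sum_{t,i}\sum_{j\le I}\mathbb E\big[2\gamma_j(|g_i|-G_j)_+\big].\tag{6}$$

In the first case, use $(u-G)_+\le u^2/(4G)$ and (2) to get
$$2\gamma_j(|g_i|-G_j)_+\le\frac{\theta g_i^2}{2(J+1)}\le\frac\theta{J+1}\,\ell(h_t(\mathbf x_i),y_i).$$
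The last term of (6) is then at most $\theta A$. Also, $2^jG_j\gamma_j=(J+1)a^2/\theta$ at every level. Therefore $(1-\theta)A\le R^\star+\tilde{\mathcal O}(1/(\theta N))$, and we conclude with $1/(1-\theta)\le1+2\theta$.

In the second case, the last term of (6) vanishes and $2^jG_j\gamma_j=5a^22^{j/2}$. Summing over $j$ gives the claim. ∎

### 6.4 A Hard Problem for Linear Predictors

The construction has three kinds of examples. The first forces a large weight on one coordinate. The second is rare, and requires this weight to be cancelled along a hidden direction $\boldsymbol\mu$. A private learner can correlate with $\boldsymbol\mu$ only by using a vector of large norm, and the third kind penalizes that norm.

Fix $k\ge2^{14}$ and $Y\in(0,1]$, and let
$$p=10^{-3}\min\{Y^2,\sqrt k/N,N^{-2/3}\},\qquad q=p(1+81p^2N^2).$$
Note that $p+q\le1/2$. For $\boldsymbol\mu\in[-1,1]^k$, let $\mathcal D_{\boldsymbol\mu}$ generate $\mathbf x\in\mathbb R^{1+k}$ and $y$ as follows.

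| Kind | Probability | $\mathbf x$ | $y$ |
|---|---|---|---|
| common | $1-p-q$ | $(Y,\mathbf 0)$ | $Y$ |
| rare | $p$ | $(1,\boldsymbol\xi/\sqrt k)/\sqrt2$ | $0$ |
| diffuse | $q$ | $(0,\mathbf e_l)$ | $0$ |

Here $l$ is uniform, and $\boldsymbol\xi\in\{\pm1\}^k$ has independent coordinates and mean $\boldsymbol\mu$. The risk of $\mathbf w=(\alpha,\mathbf u)$ under the square loss satisfies
$$R_{\boldsymbol\mu}(\mathbf w)\ge\frac{Y^2}2(1-\alpha)^2+\frac qk\|\mathbf u\|^2+\frac p2\Big(\alpha+\frac{\langle\mathbf u,\boldsymbol\mu\rangle}{\sqrt k}\Big)^2.\tag{7}$$

Let $\mathcal M=\{\boldsymbol\mu\in[-1,1]^k:\|\boldsymbol\mu\|^2\ge k/4\}$. For $\boldsymbol\mu\in\mathcal M$, put $\mathbf w_{\boldsymbol\mu}=(1,-\sqrt k\,\boldsymbol\mu/\|\boldsymbol\mu\|^2)$, so that $\|\mathbf w_{\boldsymbol\mu}\|^2\le5$. Its prediction on a rare example has mean zero and variance at most $2/k$. Hence
$$R_{\boldsymbol\mu}(\mathbf w_{\boldsymbol\mu})\le\frac{2p+4q}k\le\frac{6q}k\le p\Big(\frac6k+486\cdot10^{-6}\Big)\le\frac p{1024}.\tag{8}$$

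**Lemma 13.** *Let $\delta\le\varepsilon/\sqrt k$. For every $(\varepsilon,\delta)$-private learner with output $\hat{\mathbf w}\in\mathbb R^{1+k}$, there is $\boldsymbol\mu\in\mathcal M$ with $\mathbb E\,R_{\boldsymbol\mu}(\hat{\mathbf w})\ge p/512$.*

**Proof.** Suppose not. Write $\hat{\mathbf w}=(\alpha,\mathbf u)$ and set
$$\varrho=\sqrt{kp/q}\le\min\{\sqrt k,\ \sqrt k/(9pN)\}.$$
Let $E$ be the event that $\alpha\ge1/2$ and $\|\mathbf u\|\le\varrho$. The vector $\tilde{\mathbf u}=\mathbf u\,\mathbb 1_E$ is a function of the output, so it is private. Draw $\boldsymbol\mu$ uniformly from $[-1,1]^k$. We bound $\mathbb E\langle\tilde{\mathbf u},\boldsymbol\mu\rangle$ in two ways.

*Accuracy forces correlation.* Fix $\boldsymbol\mu\in\mathcal M$. Markov's inequality and the first two terms of (7) give $\mathbb P(E^c)\le1/64+1/512\le0.02$. The third term gives $\mathbb E|\alpha+\langle\mathbf u,\boldsymbol\mu\rangle/\sqrt k|\le1/16$. Therefore
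$$\mathbb E[\langle\tilde{\mathbf u},\boldsymbol\mu\rangle\mid\boldsymbol\mu]/\sqrt k\le1/16-0.49\le-0.42.$$
For $\boldsymbol\mu\notin\mathcal M$, the same quantity is at most $\varrho/2\le\sqrt k/2$. Since $\|\boldsymbol\mu\|^2$ has mean $k/3$ and variance $4k/45$, Chebyshev's inequality gives $\mathbb P(\boldsymbol\mu\notin\mathcal M)\le13/k$. So
$$\frac{\mathbb E\langle\tilde{\mathbf u},\boldsymbol\mu\rangle}{\sqrt k}\le-0.42\Big(1-\frac{13}k\Big)+\frac{6.5}{\sqrt k}<-\frac13.\tag{9}$$

*Privacy limits correlation.* Let $\mathcal I$ index the rare examples of $S$. Given $S$, each $(1+\mu_l)/2$ has a Beta distribution, and $\mathbb E[\boldsymbol\mu\mid S]=\sum_{i\in\mathcal I}\boldsymbol\xi_i/(|\mathcal I|+2)$. The output is independent of $\boldsymbol\mu$ given $S$. Consequently,
$$2\,\mathbb E\langle\tilde{\mathbf u},\boldsymbol\mu\rangle=\mathbb E\sum_{i\in\mathcal I}\langle\tilde{\mathbf u},\boldsymbol\xi_i-\boldsymbol\mu\rangle=p\sum_{i=1}^m\mathbb E\big[\langle\tilde{\mathbf u},\boldsymbol\xi_i-\boldsymbol\mu\rangle\mid i\in\mathcal I\big].\tag{10}$$

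Condition on $i\in\mathcal I$. Let $\tilde{\mathbf u}'$ be computed after replacing the $i$-th example by a fresh one. Put $Z=\langle\tilde{\mathbf u},\boldsymbol\xi_i-\boldsymbol\mu\rangle$ and $Z'=\langle\tilde{\mathbf u}',\boldsymbol\xi_i-\boldsymbol\mu\rangle$. Both are bounded by $2\varrho\sqrt k$ in absolute value.

Given $\boldsymbol\mu$, the vector $\tilde{\mathbf u}'$ is independent of $\boldsymbol\xi_i$, so $\mathbb EZ'=0$ and $\mathbb E|Z'|\le\varrho$. Given $\boldsymbol\mu$ and both training sets, the laws of $Z$ and $Z'$ satisfy the privacy inequality in both directions. Integrating it over the tails of their positive and negative parts yields
$$|\mathbb EZ-\mathbb EZ'|\le(e^\varepsilon-1)\,\mathbb E|Z'|+4\delta\varrho\sqrt k\le6\varepsilon\varrho.$$
By (10), $|\mathbb E\langle\tilde{\mathbf u},\boldsymbol\mu\rangle|\le3pN\varrho\le\sqrt k/3$. This contradicts (9). ∎

### 6.5 Proofs of Main Results

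**Proof of Theorem 2.** Given the current weights, $c_{ij}\mathbf z_j(\mathbf x_i)$ depends only on the $i$-th example and has norm at most $G_j\gamma_j$. Each gradient therefore has sensitivity at most $2G_j\gamma_j/m$, and its noisy release contributes $2\varepsilon^2/(\zeta m)^2$ to $\rho$. There are at most $(J+2)^2m^2$ releases over all runs, so $\rho\le\varepsilon^2/(32\ln(e/\delta))$. The runs are thus jointly $(\varepsilon/2,\delta)$-private. The final selection uses the remaining $\varepsilon/2$.

Since $R^\star\le1$, some $\theta\in\Theta$ is within a factor of two of $\min\{1/2,(NR^\star)^{-1/2}\}$. By Lemma 12, that run has expected empirical risk at most $R^\star+\tilde{\mathcal O}(\sqrt{R^\star/N}+1/N)$. The additional run has expected empirical risk at most $R^\star+\tilde{\mathcal O}(N^{-2/3})$. The selection loses at most $4M\ln(J+2)/N$ in expectation against the best candidate. Hence
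$$\mathbb E\,\hat R_S(\hat h)\le R^\star+\tilde{\mathcal O}\Big(\frac1N+\min\Big\{\sqrt{\frac{R^\star}N},\ N^{-2/3}\Big\}\Big),$$
and Lemma 7 completes the proof. ∎

**Proof of Theorem 3.** Privacy follows from Lemma 10 and composition. By (4) and Lemmas 9 and 10, the run with tolerance $\theta$ has expected empirical risk at most $(1+2\theta)R^\star+\tilde{\mathcal O}(1/(\theta N))$. Choose $\theta$ and account for the selection as in the previous proof, then apply Lemma 7. None of these steps uses convexity of the loss. ∎

Theorem 4 is proved in the Appendix.

**Proof of Theorem 5(b).** Take $k=\min\{d-1,\lfloor N\rfloor\}$ and pad the inputs with zeros. Then $k\ge2^{14}$ if $C$ is large enough, and $\delta\le1/m=\varepsilon/N\le\varepsilon/\sqrt k$. By Lemma 13 and (8), every private learner has excess risk at least $p/1024$ on some $\mathcal D_{\boldsymbol\mu}$ with $\boldsymbol\mu\in\mathcal M$.

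By (7) and (8), the minimizer $(\alpha,\mathbf u)$ of $R_{\boldsymbol\mu}$ has $\|\mathbf u\|^2\le6$ and $|1-\alpha|\le1$, so its norm is at most $4$. Dividing labels and predictors by $4$ puts it in the unit ball and divides all risks by $16$. Finally, $p$ is within a constant factor of the minimum in the statement. ∎

**Proof of Theorem 5(a).** Take $Y=1$, $k=m^3$ and $n=m^2$. Then $p=10^{-3}N^{-2/3}$, $\delta\le\varepsilon/\sqrt k$ and $d\ge1+k+n$. We absorb the residuals of $\mathbf w_{\boldsymbol\mu}$ into $n$ extra coordinates.

*Small residuals.* Let $\boldsymbol\mu\in\mathcal M$. The residual $y-\langle\mathbf w_{\boldsymbol\mu},\mathbf x\rangle$ is zero on common examples. On diffuse examples it is at most $4/\sqrt k\le1/m$ in absolute value. On rare examples it equals $\langle\boldsymbol\mu,\boldsymbol\xi-\boldsymbol\mu\rangle/(\sqrt2\|\boldsymbol\mu\|^2)$. By Hoeffding's inequality, this exceeds $1/m$ in absolute value with probability at most $2e^{-m/4}$. Let $\mathcal D_{\boldsymbol\mu}^\circ$ be $\mathcal D_{\boldsymbol\mu}$ conditioned on a residual in $[-1/m,1/m]$, and let $R_{\boldsymbol\mu}^\circ$ be its risk.

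*A noise-free distribution.* Draw $n$ independent examples $(\mathbf x_s,y_s)$ from $\mathcal D_{\boldsymbol\mu}^\circ$, with residuals $r_s$, and independent uniform signs $\sigma_s$. Let $\mathcal D'$ be uniform on the $n$ examples
$$\mathbf x_s'=(\mathbf x_s,\sigma_s\mathbf e_s)/\sqrt2,\qquad y_s'=y_s/4.$$
The vector $\frac{\sqrt2}4(\mathbf w_{\boldsymbol\mu},\sigma_1r_1,\dots,\sigma_nr_n)$ fits all of them exactly, and its squared norm is at most $6/8$. So every realization of $\mathcal D'$ has $R^\star=0$.

*Reduction.* Let $\mathcal A$ be the given learner. Define a learner $\mathcal A'$ on $\mathbb R^{1+k}$ as follows. It attaches distinct random indices and random signs to its examples, and transforms them as above. It then runs $\mathcal A$ and returns the first $1+k$ coordinates of the output, multiplied by $2\sqrt2$. This learner is private and does not depend on $\boldsymbol\mu$.

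With probability at least $1/2$, the $m$ draws from $\mathcal D'$ have distinct indices. Given this event, the input of $\mathcal A$ is distributed as it is inside $\mathcal A'$ on a sample from $\mathcal D_{\boldsymbol\mu}^\circ$. The other $n-m\ge n/2$ support points are then independent of the output. On each of them, the extra coordinate can only increase the expected square loss, because its sign is uniform. Hence
$$\mathbb E\,R_{\mathcal D'}(\mathcal A)\ge\tfrac12\cdot\tfrac12\cdot\tfrac1{16}\,\mathbb E\,R_{\boldsymbol\mu}^\circ(\mathcal A'),\tag{11}$$
where each learner is trained on the distribution on which it is evaluated.

*Removing the conditioning.* Let $\mathcal A''$ replace the output $(\alpha,\mathbf u)$ of $\mathcal A'$ by zero whenever $\frac12(1-\alpha)^2+\frac qk\|\mathbf u\|^2>1$. This expression is a lower bound on $R_{\boldsymbol\mu}^\circ(\alpha,\mathbf u)$, since common and diffuse examples survive the conditioning. As $R_{\boldsymbol\mu}^\circ(\mathbf 0)\le1$, the replacement does not increase $R_{\boldsymbol\mu}^\circ$.

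Because $q\ge10^{-3}/m$, all losses of $\mathcal A''$ are $\mathcal O(m^4)$. Switching the $m$ training examples and the test example from $\mathcal D_{\boldsymbol\mu}^\circ$ to $\mathcal D_{\boldsymbol\mu}$ thus changes its expected loss by $\mathcal O(m^5e^{-m/4})$. For the $\boldsymbol\mu$ that Lemma 13 assigns to $\mathcal A''$, and for $m\ge N\ge C$,
$$\mathbb E\,R_{\boldsymbol\mu}^\circ(\mathcal A')\ge\frac p{512}-\mathcal O(m^5e^{-m/4})\ge\frac p{1024}.$$
By (11), some realization of $\mathcal D'$ forces an expected risk of at least $cN^{-2/3}$. ∎

## 7 Conclusions

Optimistic rates for smooth losses survive differential privacy in every dimension, provided that the learner may output a non-linear predictor. The reason is the one behind fast rates in hypothesis transfer: near a source hypothesis, the influence of an example is governed by the loss of the source on it. Applied at every scale, this makes privacy no more costly than replacing $m$ by $m\varepsilon$, up to logarithms.

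Our bounds hold in expectation, and we have not optimized the logarithmic factors or the running time. The learner of Theorem 3 is inefficient. We do not know whether its rate can be reached in polynomial time for convex losses, either under pure privacy or over the $\ell_1$ ball.

## A Additional Proofs

**Proof of Theorem 4.** We use Assouad's method on orthogonal inputs. The instances follow those of Srebro et al. (2010) and Arora et al. (2022), with the noise kept below $r$.

Let $\mathbf x$ be uniform on $\mathbf e_1,\dots,\mathbf e_k$ and let $b=k^{-1/2}$. Let $P_0$ and $P_1$ be laws on $[-1,1]$ with means $0$ and $b$ and variances at most $r$. For $\boldsymbol\beta\in\{0,1\}^k$, draw the label of $\mathbf e_l$ from $P_{\beta_l}$. The predictor $b\boldsymbol\beta$ is Bayes optimal and lies in the unit ball. Hence $R^\star\le r$, and every $h$ satisfies
$$R(h)-R^\star=\frac1k\sum_{l=1}^k\big(h(\mathbf e_l)-b\beta_l\big)^2.$$
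Suppose that flipping one bit of $\boldsymbol\beta$ changes the law of the output by at most $1/2$ in total variation. Since $u^2+(u-b)^2\ge b^2/2$, the expected excess risk, averaged over $\boldsymbol\beta$, is then at least $b^2/8=1/(8k)$. We arrange this in two ways.

*The privacy terms.* With the convention $1/0=\infty$, take
$$k=\Big\lceil\min\Big\{4N,\ \max\big\{\sqrt{4N/r},\ (4N)^{2/3}\big\}\Big\}\Big\rceil\le4m,\qquad\nu=\min\Big\{1,\frac k{4N}\Big\}.$$
Let $P_0$ be the point mass at zero. Let $P_1$ give the value $b/\nu$ with probability $\nu$, and zero otherwise. If $\nu=1$, the labels are noise-free. If $\nu<1$, then $k$ is at least the inner maximum. In that case $b/\nu=4N/k^{3/2}\le1$, and the variance is at most $b^2/\nu=4N/k^2\le r$.

The training sets for two adjacent values of $\boldsymbol\beta$ can be coupled to differ in $m\nu/k\le1/(4\varepsilon)$ examples in expectation. Replacing one example moves the law of the output by at most $1-e^{-\varepsilon}+\delta\le2\varepsilon$ in total variation. The total is therefore at most $1/2$. This gives the lower bound
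$$c\max\big\{1/N,\ \min\{\sqrt{r/N},\ N^{-2/3}\}\big\}.$$

*The statistical term.* If $r<1/m$, then $\sqrt{r/m}\le1/N$ and nothing is left to prove. Otherwise take $k=\lceil\sqrt{2m/r}\rceil\le2m$, so that $b\le\sqrt r$. Let $P_0$ and $P_1$ be supported on $\{\pm\sqrt r\}$. Then $\mathrm{KL}(P_1\|P_0)\le b^2/r$, so the divergence between the laws of the two training sets is at most $m/(k^2r)\le1/2$. Pinsker's inequality bounds the total variation by $1/2$, which gives the lower bound $c\sqrt{r/m}$.

The larger of the two lower bounds is at least a constant multiple of $\Psi(r)$. ∎
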